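# How soon can a silent view leak?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study information hiding systems with views, where an eavesdropper observes independent executions on a fixed secret and tries to guess a property of that secret. We call a view *n-silent* if it is exactly independent of the first $n$ observations, and ask how soon afterwards it can be disclosed. We prove that, in a system with $K$ indistinguishability classes, a constant advantage requires $\Omega(n^2/\log^{11}K)$ observations. Nothing is assumed about the number of observables, the prior or the distance between classes, and the exponent 2 is optimal. A second bound ties the disclosure of a silent view to the global min-entropy leakage. When the $\chi^2$-divergences between the rows of the channel are bounded, it gives $\Omega(n^2/\log K)$ observations, which is optimal up to a factor $\log^2 n$ for $2n+2\le K\le 2^n$. Finally, Shannon entropy cannot replace $\log K$: a secret of entropy $O(\log n)$ can have an $n$-silent view that is disclosed after $O(n^{3/2})$ observations.

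**Keywords:** quantitative information flow, views, statistical attacks, min-entropy leakage, polynomial approximation.

## 1 Introduction

An eavesdropper who watches a system repeatedly may learn things that no single execution reveals. Boreale, Pampaloni and Paolini [4] model this situation by a noisy channel from secrets to observables, together with a *view* $W$, the property that the attacker wants to guess. They bound from above the attacker's error probability $P_e^W(m)$ after $m$ observations. They also stress that security depends on the shape of this function, and not only on its limit.

An upper bound on the error certifies an attack, whereas a defender needs a lower bound. Here a remark of [4] becomes relevant: the observations are independent given the secret, but in general not given the view. As a consequence, a view can remain perfectly hidden for a while and leak later. Consider the following procedure, whose secret consists of two uniform bits.

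```
P(s1,s2):  i = random{1,2};  output (i, s_i)
```

One execution says nothing about $s_1\oplus s_2$. Two executions reveal it with probability $1/2$.

We call a view *$n$-silent* if it is independent of the first $n$ observations. Silence is a finite set of polynomial identities in the entries of the channel matrix, and its definition says nothing about observation $n+1$. Indeed, a system that outputs a random share of a threshold secret sharing scheme can pass from silence to disclosure at once. But such a system has exponentially many distinguishable secrets, so its global leakage is huge. Can a system that leaks *little* disclose a silent view *soon*?

We show that it cannot. Let $K$ be the number of indistinguishability classes, so that $\log K$ is the asymptotic min-entropy leakage under a uniform prior. Suppose that $m$ observations improve by $1/4$ the probability of guessing an $n$-silent view. Then:

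- In every system, $m=\Omega(n^2/\log^{11}K)$ (Theorem 1). Thus, if $\log K=n^{o(1)}$, perfect secrecy for $n$ executions implies statistical secrecy for $n^{2-o(1)}$ executions.
- The global leakage after $m$ observations, under a uniform prior, is at least $\Omega(n^3/m^2)-O(\log m)$ bits. If the rows of the channel have bounded $\chi^2$-divergences, as in locally differentially private mechanisms with bounded privacy parameter, it is at least $\Omega(n^2/m)-O(\log m)$ bits (Theorem 2).

A quadratic gap of this kind was known for systems with two observables [3,18]. Our bounds do not depend on the number of observables, and they allow classes that are arbitrarily close or arbitrarily improbable.

Two examples delimit these results. The first shows that the exponent 2 is optimal, and that the bound for bounded divergences is optimal up to logarithms. The second has a secret of Shannon entropy $O(\log n)$ and an $n$-silent view that is disclosed after $O(n^{3/2})$ observations. Hence the near-quadratic guarantee follows from small min-entropy capacity $\log K$, but not from small Shannon leakage.

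Section 2 fixes notation and Section 3 defines silent views. Section 4 states the main results. Sections 5 and 6 contain the examples, and Section 7 discusses related work and open points. The two longer proofs are in the Appendix.

## 2 Notations and preliminary notions

We write $\log$ for the logarithm in base 2 and $\ln$ for the natural one. The letters $c,C$ denote positive absolute constants, which may differ between statements.

Let $p,q$ be distributions on a finite set $\mathcal O$. For $\mathbf o\in\mathcal O^m$ we put $p(\mathbf o)=\prod_j p(o_j)$. The Hellinger distance and the $\chi^2$-divergence are given by
$$h(p,q)^2=\sum_o\big(\sqrt{p(o)}-\sqrt{q(o)}\big)^2,\qquad \chi^2(p\|q)=\sum_o\frac{(p(o)-q(o))^2}{q(o)},$$
with $0/0=0$ and $x/0=\infty$ for $x>0$. Bounding a minimum by a geometric mean gives
$$\sum_{\mathbf o\in\mathcal O^m}\min\{p(\mathbf o),q(\mathbf o)\}\le\big(1-h(p,q)^2/2\big)^m\le e^{-mh(p,q)^2/2}.\tag{1}$$

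We shall move along the complex line through $q$ and $p$.

**Lemma 1.** *For $t\in\mathbb C$,*
$$\|q+t(p-q)\|_1\le 1+\min\{2|t|,\ |t|^2\chi^2(p\|q)/2\}.$$
*If $|t|\le3$, then also $\|q+t(p-q)\|_1\le1+41\,h(p,q)^2$.*

*Proof.* The bound $1+2|t|$ is the triangle inequality. Put $d=p-q$. Since $|1+u|\le1+\operatorname{Re}u+|u|^2/2$, at each observable we have
$$|q+td|-q-d\operatorname{Re}t\le\min\{2|t||d|,\ |t|^2d^2/(2q)\}.$$
The left side sums to $\|q+td\|_1-1$, which gives the $\chi^2$ bound. For $|t|\le3$, the right side is at most $41(\sqrt p-\sqrt q)^2$: use its first entry when $p\ge4q$, and its second otherwise. ∎

## 3 Formal set up

### 3.1 Basic definitions

We use the model of [4]. An *information hiding system* (ihs) consists of a finite set of secret states, a prior on them, a finite set $\mathcal O$ of observables and a channel matrix $p(o|s)$. The secret $S$ is drawn once, and the observations $O_1,O_2,\dots$ are drawn independently from its row. A *view* is a random variable $W$ with finitely many values that is independent of the observations given $S$. It is a *partition* if it is a function of $S$. We write $P_e^W(m)$ for the least error probability in guessing $W$ from $O^m=(O_1,\dots,O_m)$.

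States of prior probability zero are discarded, and states with equal rows form an indistinguishability class. We number the classes $1,\dots,K$, with $K\ge2$. Class $s$ has row $p_s$ and total probability $\pi_s$. We put
$$\ell=\lceil\log K\rceil,\qquad R=\max\Big\{1,\ \max_{s,a}\chi^2(p_s\|p_a)\Big\},\qquad \mathcal L(m)=\log\sum_{\mathbf o\in\mathcal O^m}\max_sp_s(\mathbf o).$$
The value $R=\infty$ is allowed. The quantity $\mathcal L(m)$ is the min-entropy leakage [13] of $m$ observations under a uniform prior. It is non-decreasing and at most $\log K$. The actual prior is arbitrary throughout.

### 3.2 Silent views

Let $\mu_w(s)=\Pr(W=w,\ S\text{ in class }s)-\Pr(W=w)\pi_s$, so that $\sum_w|\mu_w(s)|\le2\pi_s$. The total variation distance between the law of $(W,O^m)$ and the product of its marginals is
$$\Delta^W(m)=\frac12\sum_w\sum_{\mathbf o\in\mathcal O^m}\Big|\sum_s\mu_w(s)p_s(\mathbf o)\Big|.\tag{2}$$
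Under the product law, no guessing function has error below $P_e^W(0)$. Therefore
$$P_e^W(m)\ge P_e^W(0)-\Delta^W(m).\tag{3}$$

**Definition 1 (silence, disclosure).** Let $n\geq 1$. A view $W$ is *$n$-silent* if $\Delta^W(n)=0$. Its *disclosure time* is the least $m$ such that $P_e^W(m)\le P_e^W(0)-1/4$, or $\infty$ if there is none.

Below, a *polynomial* is a real polynomial in the coordinates $p(o)$, $o\in\mathcal O$.

**Lemma 2.** *If $W$ is $n$-silent, then $\sum_s\mu_w(s)F(p_s)=0$ for every $w$ and every polynomial $F$ of degree at most $n$. If moreover $K\le n+1$, then all the $\mu_w$ vanish.*

*Proof.* A monomial of degree $k\le n$ is $p(\mathbf o)$ for some $\mathbf o\in\mathcal O^k$, and $W$ is independent of $O^k$. For the second claim, every function on $K$ distinct points is interpolated by a polynomial of degree at most $K-1$. ∎

## 4 Error probability of a silent view

Our first result applies to every system. By (3), it says that the error probability stays essentially at its initial value as long as $m$ is below a small multiple of $n^2/\ell^{11}$.

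**Theorem 1.** *Let $W$ be an $n$-silent view of an ihs with $K$ classes. For all $m\ge1$,*
$$\Delta^W(m)\le\exp\Big(C\ell^3-\frac{c\,n^2}{m\,\ell^8}\Big).$$

The reason is that the acceptance probability of any test on $m$ observations is close to a polynomial of degree roughly $\sqrt m$. The approximation is required only at the $K$ rows of the channel, and this is what removes the dependence on $\mathcal O$. The following proposition is proved in the Appendix.

**Proposition 1.** *There is an absolute constant $C_1\ge1$ with the following property. Let $p_1,\dots,p_K$ be distributions on $\mathcal O$, with $K\ge5$. Let $1\le m\le K^2$, $B\ge256\ell^3$ and $g:\mathcal O^m\to[-1,1]$. Then some polynomial $F$ of degree at most $C_1\ell^4\sqrt{mB}$ satisfies*
$$\Big|F(p_s)-\sum_{\mathbf o}g(\mathbf o)p_s(\mathbf o)\Big|\le3Ke^{-B}\qquad(s=1,\dots,K).$$

*Proof of Theorem 1.* Put $B=n^2/(C_1^2m\ell^8)$. We show that $\Delta^W(m)\le\exp(256\ell^3-B)$. This is trivial unless $B\ge256\ell^3$, and by Lemma 2 we may assume $K\ge n+2$. Then $K\ge5$ and $m\le n^2\le K^2$.

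For each $w$, apply Proposition 1 with $g$ the sign of the inner sum in (2). The resulting polynomial has degree at most $n$, so $\mu_w$ annihilates it. Hence
$$\Delta^W(m)\le\tfrac12\sum_{w,s}|\mu_w(s)|\cdot3Ke^{-B}\le3Ke^{-B}.\qquad∎$$

The second result connects the qualitative and the quantitative analysis at one and the same time $m$. A silent view can leak early only if the system as a whole has already leaked many bits. The proof is in the Appendix.

**Theorem 2.** *Let $W$ be an $n$-silent view. For all $m>n$,*
$$\Delta^W(m)\le(m+3)\,2^{\mathcal L(m)}\exp\Big(-\frac{c\,n^2}{m\,\min\{R,\ m/n\}}\Big).$$

**Corollary 1.** *The disclosure time of an $n$-silent view is at least*
$$c\,\max\Big\{\frac{n^2}{\log^{11}K},\ \ \frac{n^{3/2}}{\sqrt{\log K}},\ \ \frac{n^2}{R\log K}\Big\}.$$
*In particular, disclosure within $O(n)$ observations requires $K=2^{\Omega(n)}$.*

*Proof.* Let $m$ be the disclosure time. We may assume $m\le n^2$. We have $\Delta^W(m)\ge1/4$, hence $m>n$, $K\ge n+2$ and $\ln(4(m+3)2^{\mathcal L(m)})=O(\log K)$. Now apply the two theorems. ∎

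Theorem 1 also has a consequence for mixtures. Groups of $n$ samples determine a mixing measure on $K$ components up to an error of order almost $1/n$, in any dimension.

**Corollary 2.** *Let $\nu_0,\nu_1$ be probability measures on a set of $K\ge2$ distributions, and suppose that $\sum_s\nu_0(s)p_s(\mathbf o)=\sum_s\nu_1(s)p_s(\mathbf o)$ for all $\mathbf o\in\mathcal O^n$. Then they have a coupling $(S_0,S_1)$ with $\mathbb E\,h(p_{S_0},p_{S_1})\le C\ell^6/n$.*

*Proof.* Draw a uniform bit $W$ and then $S\sim\nu_W$. The view $W$ is $n$-silent. By Lemma 2 we may assume $K>n$. Since $h\le\sqrt2$, we may also assume that $n/\ell^6$ exceeds a large constant.

Theorem 1 gives an $m=\Theta(n^2/\ell^{11})$ with $\Delta^W(m)\le1/n$. So the two laws of $O^m$ can be coupled to agree except with probability $2/n$. Draw $S_0$ and $S_1$ from the respective posteriors. By (1), the maximum likelihood row is at distance more than $x$ from the true one with probability at most $Ke^{-mx^2/2}$. Its expected distance is therefore $O(\sqrt{\ell/m})=O(\ell^6/n)$, and the triangle inequality concludes the proof. ∎

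*Remark 1.* A small advantage at time $n$ is no substitute for silence. A system that reveals a secret bit with probability $\varepsilon/n$ per execution has $K=2$ and $\Delta^W(n)\le\varepsilon$. Yet its disclosure time is $O(n/\varepsilon)$.

## 5 Example 1: a masked bit with noisy shares

Fix integers $b,r\ge1$. The secret $(s_1,\dots,s_b)$ is uniform in $\mathbb Z_{2r}^b$, and the view is the partition $W=s_1+\dots+s_b\bmod2$. An execution selects a share $i$ at random and reports a noisy reading $x\in\{0,1,2,3\}$ of it:
$$p\big((i,x)\,\big|\,s\big)=\frac1{4b}\Big(1+\frac12\cos\Big(\frac{\pi s_i}r-\frac{\pi x}2\Big)\Big).$$
There are $K=(2r)^b$ classes. All likelihood ratios are at most 3, so $R\le2$.

**Proposition 2.** *The bit $W$ is uniform and independent of the first $br-1$ observations, and*
$$P_e^W(m)\le4b\exp\big(-m/(80br^2)\big).$$

*Proof.* In a sequence of fewer than $br$ observations, some share $i$ is selected fewer than $r$ times. As a function of $s_i$, the probability of the sequence is a linear combination of the functions $e^{\mathrm i\pi js_i/r}$ with $|j|<r$. Each of these is orthogonal to $(-1)^{s_i}$ on $\mathbb Z_{2r}$. Hence the sequence is equally likely under $W=0$ and under $W=1$.

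For the attack, given observations $(i_j,x_j)$, put $Z_i=\frac bm\sum_{j:\,i_j=i}e^{\mathrm i\pi x_j/2}$. Its mean is $\frac14e^{\mathrm i\pi s_i/r}$, and the means for different values of $s_i$ are at least $1/(2r)$ apart. The real and imaginary parts of $Z_i$ are averages of $m$ independent variables, of variance at most $b$ and within $2b$ of their means. By Bernstein's inequality, each part deviates by $1/(6r)$ or more with probability at most $2\exp(-m/(80br^2))$. If none of the $2b$ parts does, rounding to the nearest mean recovers all the shares. ∎

Let $T(n,K)$ be the least disclosure time of an $n$-silent view, over all systems with at most $K$ classes. Let $T_2(n,K)$ be the same minimum over systems with $R\le2$.

**Corollary 3.** *Suppose $2n+2\le K\le2^n$. Then*
$$\frac{c\,n^2}{\log^{11}K}\le T(n,K)\le Cn^2,\qquad \frac{c\,n^2}{\log K}\le T_2(n,K)\le\frac{C\,n^2\log^2n}{\log K}.$$
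*In particular, $T(n,K)=n^{2-o(1)}$ when $\log K=n^{o(1)}$.*

*Proof.* The lower bounds come from Corollary 1. The system of Proposition 2 has disclosure time $O(br^2\log(2b))$. For the first upper bound, take $b=1$ and $r=n+1$. For the second, take $b=\lfloor\log K/\log(2n+2)\rfloor$ and $r=\lceil(n+1)/b\rceil$. ∎

## 6 Example 2: a dataset of low Shannon entropy

One may hope to replace $\log K$ in Theorem 1 by the Shannon entropy $H(S)$, which bounds the Shannon leakage $I(S;O^m)$ for every $m$. We show that this is impossible. As in [4, Section 6], the secret is a record and an observation is one of its attributes. The attacker simply counts the attributes that occur more than once.

**Theorem 3.** *For each $\varepsilon>0$ there is $C_\varepsilon$ such that the following holds for all large $n$. Some ihs with $H(S)\le C_\varepsilon\log n$ has a uniformly distributed binary partition $W$ that is $n$-silent and satisfies $P_e^W(m)\le\varepsilon$ for some $m\le C_\varepsilon n^{3/2}$.*

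*Proof.* Let $A\ge1$ be a constant depending on $\varepsilon$, to be fixed below. Put $M=\lceil4\sqrt A\,n^{3/2}\rceil$, $N=M^3$ and $\mathcal O=\{1,\dots,N\}$.

*Weights.* Let $\mathcal Y=\{0,1,2\}\cup\{4j^2:1\le j\le n\}$ and $\omega(y)=\prod_{y'\in\mathcal Y\setminus\{y\}}(y-y')^{-1}$. These are divided difference weights, so $\sum_y\omega(y)f(y)=0$ for every univariate polynomial $f$ of degree at most $n$. Direct computation gives
$$\frac{|\omega(4j^2)|}{|\omega(0)|}=\frac4{(4j^2-1)(4j^2-2)}\prod_{i=1}^j\Big(1-\frac j{n+i}\Big)\le j^{-4}e^{-j^2/(2n)}.\tag{4}$$

*The system.* For $y\in\mathcal Y$ put $v=AMy$. Let $-\alpha$ and $\beta$ be the roots of $z^2=(M^2+v)z+v$, with $\beta>0$. Then $0\le\alpha<1$, $\beta=M^2+v+\alpha$ and $\alpha\beta=v$.

Let $\xi$ equal $\beta$ with probability $v/(v+\beta^2)$, and $-\alpha$ otherwise. It has mean 0 and variance $v$. Moreover
$$\mathbb E\xi^{k+2}=(M^2+v)\,\mathbb E\xi^{k+1}+v\,\mathbb E\xi^k,$$
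so $\mathbb E\xi^k$ is a polynomial in $y$ of degree at most $k$.

Let $\lambda_y$ be the law of a vector $r$ of $N$ independent copies of $1+\xi$. Write $\mathbb E_y$ for its expectation and $\bar r$ for the average of the coordinates of $r$. An attribute $o$ is a *peak* if $r_o=1+\beta$. The states are the pairs $(y,r)$, and we set
$$\Pr(S=(y,r))\propto|\omega(y)|\,\lambda_y(r)\,\bar r^{\,n},\qquad p(o\,|\,y,r)=\frac{r_o}{N\bar r},\qquad W=\operatorname{sign}\omega(y).$$

*Silence.* For $\mathbf o\in\mathcal O^n$ the factors $\bar r^{\,n}$ cancel. Thus $\Pr(W=1,\mathbf o)-\Pr(W=-1,\mathbf o)$ is proportional to $\sum_y\omega(y)\,\mathbb E_y\prod_jr_{o_j}$. The expectation is a polynomial in $y$ of degree at most $n$, so the sum is zero. Hence $W$ is uniform and $n$-silent.

*Entropy.* The choice of $M$ gives $n(\alpha+\beta)/N\le n/M+4An^3/M^2+2n/M^3\le1$. Put $Z_y=\mathbb E_y\bar r^{\,n}$. Using Jensen's inequality, $\bar r\le e^{\bar r-1}$, and $e^x\le1+x+x^2$ for $x\le1$, we obtain
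$$1\le Z_y\le e^{n^2v/N}\le e^{y/(16n)}.\tag{5}$$
By (4) and (5), the prior satisfies $\Pr(y=4j^2)\le j^{-4}$. In particular $\mathbb Ey<9$.

Let $\kappa$ be the number of peaks. Turning one attribute into a peak raises $\bar r$ by at most $1/n$, and $(\bar r+1/n)^n\le e(1+\bar r^{\,n})$. Therefore, under the prior,
$$\mathbb E[\kappa\mid y]\le\frac{Nv}{\beta^2}\cdot\frac{e(1+Z_y)}{Z_y}\le2eAy.$$
A state is determined by $y$ and its set of peaks. So
$$H(S)\le\log(n+3)+\log(N+1)+\mathbb E\kappa\cdot\log N=O_\varepsilon(\log n).$$

*The attack.* Choose $y_0$, independent of $A$ and $n$, with $\Pr(y>y_0)\le\varepsilon/4$. Then fix $A\ge16y_0/\varepsilon$. Condition on a value $y\le y_0$ and let $n\to\infty$, so that $\alpha\to0$ and $\beta/M^2\to1$.

Under $\lambda_y$, the binomial variable $\kappa$ converges to a Poisson variable of mean $Ay$. The argument for (5) gives $\mathbb E_y\bar r^{\,2n}\to1$, so the density $\bar r^{\,n}/Z_y$ tends to 1 in $L^2(\lambda_y)$. Thus $\kappa$ has the same limit under the prior. By Chebyshev's inequality, the integer nearest to $\kappa/A$ is $y$, except with probability at most $4y_0/A+o(1)\le\varepsilon/4+o(1)$.

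For each fixed value of $\kappa$ we have $\bar r\to1$. Each peak then has probability $(1+o(1))/M$, and each other attribute has probability $(1+o(1))/N$. Take $m=JM$ observations, with $J$ a constant integer. Some non-peak is repeated with probability $O(m^2/N)=o(1)$. A given peak occurs fewer than twice with probability $(1+J)e^{-J}+o(1)$.

Choose $J$ so that $Ay_0(1+J)e^{-J}\le\varepsilon/4$. Then the number of repeated attributes equals $\kappa$, except with probability at most $\varepsilon/4+o(1)$. The attacker thus recovers $y$, and hence $W$, with total error at most $3\varepsilon/4+o(1)$. ∎

## 7 Conclusion

We have shown that perfect secrecy of a view for $n$ executions extends to statistical secrecy for many more, provided that the system has few classes. Some gaps remain. The power $\log^{11}K$ has not been optimized. For unrestricted $R$ and $\log K=n^a$ with $0<a<1$, we only locate $T(n,K)$ between $n^{\max\{2-11a,\,(3-a)/2\}}$ and $n^{2-a}$, up to logarithms. We also do not know whether the exponent $3/2$ in Theorem 3 can be lowered.

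The closest earlier results concern bounded indistinguishability. Bogdanov, Mande, Thaler and Williamson [3] consider two symmetric distributions on sufficiently long bit strings. They show that, if the $n$-bit marginals agree, the $m$-bit marginals are within $\mathrm{poly}(m)\,e^{-\Omega(n^2/m)}$. Williamson [18] sharpens this bound and widens its range. These results cover systems with two observables, and need only exchangeability. Their proofs reduce to polynomials in one variable, the Hamming weight. Theorems 1 and 2 use conditional independence, and in return hold for every finite alphabet.

A second line of work concerns mixtures observed in groups. Groups of $2k-1$ samples identify a mixture of $k$ components, and this is optimal [10,17]. The second part of Lemma 2 is essentially this fact. Smaller groups suffice under linear independence assumptions [16]. Li, Rabani, Schulman and Swamy [8] learn mixtures supported on a low-dimensional subspace in transportation distance, with bounds that depend on the dimension. Corollary 2 concerns exactly equal laws. It gives accuracy $\varepsilon$ from groups of size $O(\log^6K/\varepsilon)$, whereas estimating the component of each group by maximum likelihood gives $O(\log K/\varepsilon^2)$.

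Several ingredients of our proofs come from elsewhere. The cut-off in Proposition 1 adapts the isolation method of Valiant and Vazirani [15], in its polynomial form [2], to real-valued tests. Multiplying such a polynomial by a second approximation is reminiscent of Braverman's argument [5]. Lemma 3 is a known reverse data processing inequality [9], and Lemma 4 uses the classical Jackson kernels. Complex analysis is applied to related moment problems in [3,7]. The exponents $n^{3/2}$ and $n^3/m^2$ are those of the approximate degree of element distinctness [1,12]. That problem suggested Theorem 3, whose weights $\omega$ are a variant of the dual polynomials in [6,14].

## A Appendix

### A.1 Tests based on one event

Put $\vartheta(x)=\arcsin\sqrt x$ for $x\in[0,1]$.

**Lemma 3.** *Let $h=h(p,q)>0$. Every $A\subseteq\mathcal O$ satisfies $|\vartheta(p(A))-\vartheta(q(A))|\le2h$. Some $A$ satisfies $|\vartheta(p(A))-\vartheta(q(A))|\ge h/\sqrt{8\ln(2/h)}$.*

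*Proof.* The cosine of the difference is $\sqrt{p(A)q(A)}+\sqrt{p(A^c)q(A^c)}$, which is at least $1-h^2/2$ by Cauchy–Schwarz. Since $1-\cos x\ge x^2/8$ on $[0,\pi/2]$, the first claim follows.

For the second, it suffices to bound $\gamma=\max_A|\sqrt{p(A)}-\sqrt{q(A)}|$ from below. By symmetry, assume that the observables with $p>q$ contribute at least half of $h^2$. For $0<y\le1$ let $A_y=\{o:p(o)>0,\ q(o)\le(1-y)^2p(o)\}$. Then $y\sqrt{p(A_y)}\le\gamma$. Splitting the integral at $h/2$, we get
$$h^2/2\le\int_0^12y\,p(A_y)\,dy\le h^2/4+2\gamma^2\ln(2/h).\qquad∎$$

**Lemma 4.** *Let $\vartheta_0\in[0,\pi/2]$, $u\ge0$, $0<\delta\le1$, and let $D\ge1$ be an integer. There is a univariate polynomial $T:[0,1]\to[0,1]$ of degree $O(D/\delta)$ such that $T(x)\le e^{-D}$ if $|\vartheta(x)-\vartheta_0|\le u$, and $T(x)\ge1-e^{-D}$ if $|\vartheta(x)-\vartheta_0|\ge u+\delta$.*

*Proof.* Put $N=\lceil10/\delta\rceil$ and $k=D+1$. Consider the kernel $(\sin N\theta/(N\sin\theta))^{2k}$ on $[-\pi/2,\pi/2]$. Its integral over $|\theta|\le\pi/(2N)$ is at least $(\pi/N)(2/\pi)^{2k}$. It is bounded by $(\pi/(2N\theta))^{2k}$, so its integral over $|\theta|\ge\delta/2$ is at most $(\pi/N)(\pi/10)^{2k-1}$. After normalization, the mass outside $[-\delta/2,\delta/2]$ is thus at most $4^{1-k}\le e^{-D}$.

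Extend the indicator of $\{|\theta-\vartheta_0|\ge u+\delta/2\}$ from $[0,\pi/2]$ to an even $\pi$-periodic function, and convolve it with the normalized kernel. The result is a polynomial of degree at most $kN$ in $\cos2\theta=1-2x$, where $x=\sin^2\theta$. It has the required values. ∎

### A.2 Proof of Proposition 1

If $B>m$, the function $p\mapsto\sum_{\mathbf o}g(\mathbf o)p(\mathbf o)$ is itself a polynomial of degree at most $m\le\sqrt{mB}$. So assume $B\le m$.

Partition $\mathcal O^m$ into sets $\Omega_1,\dots,\Omega_K$, such that $p_a(\mathbf o)=\max_sp_s(\mathbf o)$ on $\Omega_a$. Put $f_a(p)=\sum_{\mathbf o\in\Omega_a}g(\mathbf o)p(\mathbf o)$. It suffices to approximate each $f_a$ within $3e^{-B}$ at all the rows, and then sum over $a$.

Fix $a$ and write $h_s=h(p_s,p_a)$. By (1),
$$|f_a(p_s)|\le e^{-mh_s^2/2}.\tag{6}$$
Call $s$ *near* if $mh_s^2\le4B$, *far* if $mh_s^2>576\,\ell B$, and *intermediate* otherwise. Put $D=\lceil24000\,\ell B\rceil$. The approximation will be a product $UG$, where $G$ is accurate at the rows that are not far and $U$ suppresses the far ones.

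*Step 1: the local polynomial.* Expand $f_a(p_a+t(p-p_a))=\sum_jc_j(p)t^j$. Each $c_j$ is a polynomial of degree at most $j$. Put $G=\sum_{j\le D}c_j$.

For complex vectors $z$ we have $|f_a(z)|\le\|z\|_1^m$. Lemma 1 and Cauchy's estimate on $|t|=3$ give $|c_j(p_s)|\le3^{-j}e^{41mh_s^2}$. Hence
$$|G(p_s)-f_a(p_s)|\le e^{-D+23616\,\ell B}\le e^{-2B}\qquad\text{if $s$ is not far.}\tag{7}$$
For every $s$ we also have $|c_j(p_s)|\le\binom mj2^j$, because $\|p_s-p_a\|_1\le2$. Since $m\le K^2$,
$$|G(p_s)|\le(2m+1)^D\le e^{3\ell D}.\tag{8}$$
If no row is far, $G$ is the required approximation. Assume from now on that some row is far.

*Step 2: a test for each far row.* Put $\theta=4\sqrt{B/m}$. A far index $b$ has $h_b>6\sqrt\ell\,\theta$, so in particular $\theta<1$. It also has $h_b\ge1/K$, whence $\ln(2/h_b)\le\ell$, as $K\ge5$.

By Lemma 3, there is an event $A_b$ such that the function
$$x_b(p)=|\vartheta(p(A_b))-\vartheta(p_a(A_b))|$$
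satisfies $x_b(p_b)>2\theta$. By the same lemma, $x_b(p_s)\le\theta$ for every near $s$.

Put $\theta_i=\theta\,(1+i/(\ell+1))$ for $0\le i\le\ell+1$. For $1\le i\le\ell+1$, Lemma 4 gives a polynomial $T_{i,b}$ in $p(A_b)$, with values in $[0,1]$, such that
$$T_{i,b}\le e^{-D}\ \text{ if }x_b\le\theta_{i-1},\qquad T_{i,b}\ge1-e^{-D}\ \text{ if }x_b\ge\theta_i.$$
Its degree is $O(D\ell/\theta)=O(\ell^2\sqrt{mB})$.

*Step 3: isolation.* For each level $i=1,\dots,\ell+1$, draw $128\ell$ independent random sets $I$ of far indices. A set of level $i$ contains each far index independently with probability $\rho_i=2^{i-\ell-2}$. Define
$$U=\prod_{i=1}^{\ell+1}\ \prod_{I\text{ of level }i}\Big(1-\sum_{b\in I}T_{i,b}\Big).$$
There are at most $256\ell^2$ factors, so $\deg U=O(\ell^4\sqrt{mB})$. At every row, each factor has absolute value at most $K$. At a near row, each factor lies in $[1-Ke^{-D},1]$. Thus
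$$|U(p_s)|\le e^B\ \text{ for all }s,\qquad|1-U(p_s)|\le256\ell^2Ke^{-D}\le e^{-B}\ \text{ for near }s.\tag{9}$$

Now fix a far $s$, and let $N_i$ be the number of far $b$ with $x_b(p_s)>\theta_i$. Then $N_0\le2^\ell$, and $N_{\ell+1}\ge1$ because $b=s$ is counted. So there is a least $i$ with $N_i>2^{\ell-i}$. It satisfies $1\le i\le\ell+1$ and $N_{i-1}\le2^{\ell-i+1}$.

Say that a set $I$ of this level *isolates* $s$ if it contains exactly one $b$ with $x_b(p_s)>\theta_{i-1}$, and this $b$ has $x_b(p_s)>\theta_i$. This happens with probability
$$N_i\rho_i(1-\rho_i)^{N_{i-1}-1}\ge\tfrac14(1-N_{i-1}\rho_i)\ge\tfrac18.$$
The factor of an isolating set has absolute value at most $Ke^{-D}$ at $p_s$.

By the Chernoff bound, fewer than $8\ell$ sets isolate $s$ with probability at most $e^{-2\ell}<1/K$. We can therefore fix the sets so that every far $s$ is isolated at least $8\ell$ times. Together with (8), this gives
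$$|U(p_s)G(p_s)|\le e^B(Ke^{-D})^{8\ell}e^{3\ell D}\le e^{-B}\qquad\text{for far }s.\tag{10}$$

*Step 4: the error.* At a far row, (6) and (10) give $|UG-f_a|\le2e^{-B}$. At the other rows we use
$$|UG-f_a|\le|U|\,|G-f_a|+|1-U|\,|f_a|.$$
The first term is at most $e^{-B}$, by (7) and (9). The second is at most $e^{-B}$ at a near row, by (9). At an intermediate row it is at most $(1+e^B)e^{-2B}\le2e^{-B}$, by (6) and (9).

Finally, $\deg(UG)=O(\ell^4\sqrt{mB})+D=O(\ell^4\sqrt{mB})$, because $B\le m$. ∎

### A.3 Proof of Theorem 2

Let $E>0$ be a parameter, to be chosen at the end. Put $\Gamma=2^{\mathcal L(m)}$ and $Q(\mathbf o)=\sum_a\pi_ap_a(\mathbf o)$. For a pair $(a,\mathbf o)$ with $p_a(\mathbf o)>0$, and a class $s$, define
$$M_{a,s,\mathbf o}(t)=\prod_{j=1}^m(1+tx_j),\qquad x_j=\frac{p_s(o_j)}{p_a(o_j)}-1\ge-1.$$
Call the pair *good* if $p_a(\mathbf o)\le e^EQ(\mathbf o)$, and $M_{a,s,\mathbf o}(\eta)\le e^E$ for all $s$ and all $\eta\in[0,1]$.

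*Step 1: most pairs are good.* Draw $(a,\mathbf o)$ with probability $\pi_ap_a(\mathbf o)$. The mean of $p_a(\mathbf o)/Q(\mathbf o)$ is at most $\sum_{\mathbf o}\max_ap_a(\mathbf o)=\Gamma$.

Next, expand the product of the factors $(1-\eta)+\eta(1+x_j)$, and use $\binom mk\eta^k(1-\eta)^{m-k}\le1$. This gives
$$\max_{s,\eta}M_{a,s,\mathbf o}(\eta)\le\sum_{k=0}^m\binom mk^{-1}\sum_{|I|=k}\max_s\prod_{j\in I}\frac{p_s(o_j)}{p_a(o_j)}.$$
The $k$-th term has mean at most $2^{\mathcal L(k)}\le\Gamma$. By Markov's inequality, the pair fails to be good with probability at most $(m+2)\Gamma e^{-E}$.

*Step 2: a polynomial in one variable.* Let $g_w(\mathbf o)$ be the sign of the inner sum in (2), and put $\nu(s,\mathbf o)=\frac12\sum_w\mu_w(s)g_w(\mathbf o)$. Then $|\nu(s,\mathbf o)|\le\pi_s$ and $\Delta^W(m)=\sum_{s,\mathbf o}\nu(s,\mathbf o)p_s(\mathbf o)$. Define
$$\varphi(t)=\sum_{(a,\mathbf o)\text{ good}}\frac{\pi_ap_a(\mathbf o)}{Q(\mathbf o)}\sum_s\nu(s,\mathbf o)\,p_a(\mathbf o)M_{a,s,\mathbf o}(t).$$
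We have $p_a(\mathbf o)M_{a,s,\mathbf o}(1)=p_s(\mathbf o)$ and $|\sum_s\nu(s,\mathbf o)p_s(\mathbf o)|\le Q(\mathbf o)$. So Step 1 yields
$$\Delta^W(m)\le|\varphi(1)|+(m+2)\Gamma e^{-E}.\tag{11}$$
The first condition on good pairs gives
$$|\varphi(t)|\le e^E\sum_{(a,\mathbf o)\text{ good}}\ \sum_s\pi_a\pi_s\,p_a(\mathbf o)\,|M_{a,s,\mathbf o}(t)|.\tag{12}$$

*Step 3: $\varphi$ is small near 0.* The coefficient of $t^k$ in $M_{a,s,\mathbf o}$ is a polynomial of degree at most $k$ in $p_s$. By Lemma 2, $\varphi$ vanishes to order greater than $n$ at 0.

Put $\tau=\max\{n/(2m),\ \sqrt{2n/(Rm)}\}$, and note that $\tau\le\sqrt2$. By (12) and Lemma 1, $|\varphi(t)|\le e^{E+n}$ for $|t|\le\tau$. Let $X_0=e^2/\tau$, so that $X_0>5$. The Schwarz lemma gives
$$|\varphi(t)|\le e^{E-n}\qquad\text{for }|t|\le1/X_0.\tag{13}$$

*Step 4: $\varphi$ is moderate in a sector.* Write $t=\alpha+\mathrm i\beta$ with $\alpha>0$, and put $\gamma=\beta^2/\alpha^2$. Let $k\ge2$ be an integer, and suppose that one of the following holds:

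- (a) $\gamma+\frac43\alpha+\frac1k\le1$;
- (b) $k=2$, $\alpha\le1.1$ and $\gamma\le0.01$.

We claim that $|1+tx|\le(1+\alpha x/k)^k$ for all $x\ge-1$. With $y=\alpha x\ge-\alpha$, the square of the left side is $1+2y+(1+\gamma)y^2$.

In case (a), the fourth derivative of $(1+y/k)^{2k}$ is nonnegative, and its cubic Taylor coefficient lies in $[0,4/3]$. Hence
$$(1+y/k)^{2k}\ge1+2y+\big(2-\tfrac1k-\tfrac43\alpha\big)y^2,$$
which suffices. In case (b), we have $(1+y/2)^4=1+2y+y^2(\frac32+\frac y2+\frac{y^2}{16})$, and the last bracket exceeds $1.02$ for $y\ge-1.1$. This proves the claim.

In both cases $\alpha/k\le1$. So good pairs satisfy $|M_{a,s,\mathbf o}(t)|\le M_{a,s,\mathbf o}(\alpha/k)^k\le e^{kE}$, and (12) gives
$$|\varphi(t)|\le e^{(k+1)E}.\tag{14}$$

*Step 5: from 0 to 1.* Put $z=1/t=X+\mathrm iY$, and consider the triangle $|Y|\le X-3$, $X\le X_0$. On it, $\alpha\le1/X$ and $\gamma\le1-3/X$. So (a) holds with $k=\lceil X\rceil$, and (14) gives $\ln|\varphi(1/z)|\le2EX$. We claim that, throughout the triangle,
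$$\ln|\varphi(1/z)|\le2EX-\frac n{X_0^2}\operatorname{Re}\big[(z-3)^2\big].$$
On the two slanted sides, $\operatorname{Re}[(z-3)^2]=0$, so this is the bound just obtained. On the vertical side it follows from (13). The left side is subharmonic and the right side is harmonic, so the maximum principle proves the claim. Taking $z\in[4,5]$, we get
$$\ln|\varphi(t)|\le10E-n/X_0^2\qquad\text{for }t\in[1/5,1/4].$$

Now let $\mathcal D$ be the triangle $0<\alpha<1.1$, $|\beta|<\alpha/10$, with the slit $[1/5,1/4]$ removed. By (b) and (14), $\ln|\varphi|\le3E\le10E$ on its closure. Let $\omega_0>0$ be the harmonic measure of the slit in $\mathcal D$, seen from the point 1. This is an absolute constant.

We use the two-constants theorem [11, Section 4.3]. It states that if a subharmonic function is at most $u$ on a bounded domain, and at most $u-v$ on a part of the boundary, with $v\ge0$, then at each point it is at most $u-\omega v$, where $\omega$ is the harmonic measure of that part. Hence
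$$\ln|\varphi(1)|\le10E-\omega_0n/X_0^2.$$

Choose $E=\omega_0n/(11X_0^2)$. Then $|\varphi(1)|\le e^{-E}$, and (11) gives $\Delta^W(m)\le(m+3)\Gamma e^{-E}$. It remains to note that
$$E=\frac{\omega_0}{11e^4}\,n\tau^2\ \ge\ \frac{\omega_0}{44e^4}\cdot\frac{n^2}{m\,\min\{R,\ m/n\}}.\qquad∎$$
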